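# Sketched Subspace Clustering with Relative Error at the Optimal Sketch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched subspace clustering replaces the self-expressive dictionary $X$ by a thin random dictionary $XR$. Its original analysis bounds the representation error by an additive term that does not vanish. This paper proves a relative-error guarantee for Johnson-Lindenstrauss transforms. Sketched least-squares regression and sketched low-rank representation both reproduce their batch reconstructions to within $\varepsilon$ times the batch error. For Gaussian or sign sketches, $O((k+\log(1/\delta))/\varepsilon^2)$ columns suffice, where $k$ is the squared Frobenius norm of the batch least-squares solution. This can be smaller, by an arbitrary factor, than the statistical dimension that governs existing bounds for such transforms. A lower bound against all oblivious sketches determines the optimal sketch size of the least-squares method for every spectrum, up to constant factors in size and accuracy. For low-rank representation with a Gaussian sketch, the worst-case inflation of the mean-square error is found exactly.

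## I. Introduction

Unlabeled collections with millions of samples are now common, and grouping them is often the first step of an analysis. Subspace clustering (SC) does this when the groups lie near low-dimensional subspaces. Sparse subspace clustering (SSC) [2], low-rank representation (LRR) [3] and least-squares regression (LSR) [4] express each of $N$ samples through the whole dataset, which takes $N^2$ coefficients.

Traganitis and Giannakis [1] reduced this number to $nN$ by using $n$ random combinations of the samples as the dictionary. Their main theorem bounds the representation error of the resulting Sketch-LSR method, and their corollaries treat Sketch-SSC and Sketch-LRR.

The aim here is to determine how large $n$ must be for sketching to change the representation by only a small fraction of the batch error. An upper bound is proved for Sketch-LSR, both per datum and for the whole dataset, together with a lower bound for each spectrum. The dataset-level upper bound is then extended to the nonsmooth LRR objective.

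Section II states the problem and reviews earlier work. Section III specifies the sketches, Section IV gives the results, and Section V works out examples. Section VI concludes. Proofs are in the Appendix.

**Notation.** The $D\times N$ matrix $X$ has rank $\rho\ge1$ and thin SVD $U\Sigma V^\top$, with $\sigma_1\ge\dots\ge\sigma_\rho>0$. For $r\le\rho$, write $X=U_r\Sigma_rV_r^\top+\bar X_r$. The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ the trace inner product. The letters $c,C$ denote positive absolute constants whose values may change.

## II. Preliminaries

### A. Problem statement

Given a dictionary $B$ and $\lambda>0$, consider

$$\min_A\ h(A)+\frac\lambda2\|X-BA\|_F^2. \tag{1}$$

LSR uses $h=\frac12\|\cdot\|_F^2$ and LRR uses $h=\|\cdot\|_*$. The batch method takes $B=X$, with minimizer $Z$ and reconstruction $g^*(X)=XZ$. The sketched method takes $B=XR$ with $R$ of size $N\times n$, and has minimizer $\hat A$ and reconstruction $\hat g(X)=XR\hat A$. Both reconstructions are unique. Their columns corresponding to a datum $x$ are written $g^*(x)$ and $\hat g(x)$. No normalization or noise model is imposed on $X$.

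Put

$$t_j(\lambda)=\frac{\lambda\sigma_j^2}{1+\lambda\sigma_j^2},\qquad \phi_j(\lambda)=\frac{\sigma_j}{1+\lambda\sigma_j^2}.$$

Batch LSR has solution $Z_\lambda=V\operatorname{diag}(t_j)V^\top$ and residual $E_\lambda=X-XZ_\lambda=U\operatorname{diag}(\phi_j)V^\top$. Define

$$d_\lambda=\operatorname{tr}Z_\lambda=\sum_jt_j,\qquad k_\lambda=\|Z_\lambda\|_F^2=\sum_jt_j^2 .$$

The first is the *statistical dimension*. One has $k_\lambda\le d_\lambda\le\rho$ and $\|E_\lambda\|_F^2=(d_\lambda-k_\lambda)/\lambda$.

Batch LRR also has a closed form [5]. With $r=\#\{j:\lambda\sigma_j^2>1\}$,

$$Z=V_r(I-\lambda^{-1}\Sigma_r^{-2})V_r^\top,\qquad X-XZ=\lambda^{-1}U_r\Sigma_r^{-1}V_r^\top+\bar X_r. \tag{2}$$

### B. Prior work

For noise-free unit-norm data and $n$ of order $r\log(r/\varepsilon)/\varepsilon^2$, Theorem 1 of [1] identifies $g^*(x)$ with $x$. In the form given in the appendix of [1], it reads

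$$\|x-\hat g(x)\|_2\le\lambda\Big(1+\sqrt{\tfrac{1+\varepsilon}{1-\varepsilon}}\sqrt{\rho-r}\,\sigma_{r+1}^2\Big)+\frac1{\sqrt{1-\varepsilon}} .$$

The right side exceeds one, whereas comparison with the zero coefficient vector already gives $\|x-\hat g(x)\|_2\le1$.

A stronger benchmark comes from sketched ridge regression [9]–[12]. At fixed confidence, $n=O((d_\lambda+1)/\varepsilon^2)$ makes $I+\lambda XRR^\top X^\top$ a $(1\pm\varepsilon)$ spectral approximation of $I+\lambda XX^\top$ [9]. Inverting this approximation gives

$$\|g^*(x_i)-\hat g(x_i)\|_2^2\le C\,\frac{d_\lambda+1}{n}\,\frac{[Z_\lambda]_{ii}}\lambda,\qquad 
\|g^*(X)-\hat g(X)\|_F^2\le C\,\frac{d_\lambda+1}{n}\,\frac{d_\lambda}\lambda . \tag{3}$$

For preserving regularized inverse quadratic forms with Gaussian sketches, order $d_\lambda/\varepsilon^2$ is also necessary in the worst case [13]. Orthogonally invariant regularizers are treated in [10], with guarantees on the objective value. The objective can be much larger than its residual term.

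Sharper formulas exist for special ensembles. They are asymptotic for i.i.d. or free sketches [14], [15], and non-asymptotic for independent columns, with errors that depend on spectral parameters [16], [17]. The quantity $k$, evaluated at an implicit regularization level, already appears in their variance terms. These formulas do not cover general Johnson-Lindenstrauss transforms (JLTs) or the nuclear norm, and they give no lower bound against arbitrary sketches.

Without regularization, (1) is randomized low-rank approximation. Relative-error bounds for that problem are classical [6], [7], and a sharp minimax analysis appears in [8].

## III. Sketching Matrices

**Definition 1.** Let $m\ge1$ be an integer. A random $N\times n$ matrix $R$ is a *JLT of order $m$ with parameters $(\varepsilon,\delta)$* if at least one of the following holds.

- **(J1)** For every set of at most $81^mN^2$ unit vectors, with probability at least $1-\delta$, all its members satisfy $\big|\|R^\top u\|_2^2-1\big|\le\varepsilon$.
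- **(J2)** For some $p\ge\max\{2,m,\log(1/\delta)\}$ and every unit vector $u$, $\ \mathbb E\big|\|R^\top u\|_2^2-1\big|^p\le\varepsilon^p$.

Condition (J1) is the finite-set JLT property used in [1], for sets of log-cardinality $O(m+\log N)$. It covers fast and sparse transforms. Condition (J2) is a moment property in the sense of [18]. By Bernstein's inequality, Gaussian and Rademacher matrices scaled by $1/\sqrt n$ satisfy (J2) when $\varepsilon\le1$ and $n\ge C(m+\log(1/\delta))/\varepsilon^2$.

**Remark 1.** The Sketch-LSR residual is $(I+\lambda XRR^\top X^\top)^{-1}X$. Multiplying $R$ by $\sqrt{\lambda'/\lambda}$ therefore has the same effect as replacing $\lambda$ by $\lambda'$. Also, the norm of each residual column is nonincreasing in $\lambda$.

## IV. Performance Analysis

The first result replaces the additive bound of [1] with one proportional to the batch residual.

**Theorem 1.** *Let $X$ and $\lambda>0$ be arbitrary. Let $R$ be a JLT of order $m\ge k_\lambda$ with parameters $(\varepsilon,\delta)$, where $\varepsilon\le c$. Then LSR and Sketch-LSR satisfy the following.*

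*(a) With probability at least $1-4\delta$,*

$$\|g^*(X)-\hat g(X)\|_F\le C\varepsilon\,\|X-g^*(X)\|_F. \tag{4}$$

*(b) Suppose $R$ is also a JLT of order one with parameters $(\varepsilon_1,\delta)$. Fix a datum $x$, and let $z$ be its column of $Z_\lambda$. With probability at least $1-6\delta$,*

$$\|g^*(x)-\hat g(x)\|_2\le C\|z\|_2\big(\varepsilon_1\|E_\lambda\|_F+\varepsilon^2\|E_\lambda\|_2\big). \tag{5}$$

By the triangle inequality, the representation error $\|x-\hat g(x)\|_2$ differs from its batch value by at most the right side of (5).

For Gaussian or Rademacher sketches, put $L=\log(e/\delta)$. Once $n\ge C(k_\lambda+L)$, one may take $\varepsilon^2=C(k_\lambda+L)/n$ and $\varepsilon_1^2=CL/n$. At fixed confidence, (4) becomes

$$\|g^*(X)-\hat g(X)\|_F^2\le C\,\frac{k_\lambda+1}{n}\,\frac{d_\lambda-k_\lambda}\lambda .$$

Both factors in (3) are reduced, and either reduction can be arbitrarily large. The bound also applies when $k_\lambda\ll n\ll d_\lambda$, where (3) is unavailable. Since $\|z_i\|_2^2\le[Z_\lambda]_{ii}$ and $\|E_\lambda\|_2^2\le1/(4\lambda)$, the bound (5) likewise implies the first bound in (3).

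A sketch size chosen from a target rank, as in [1], is covered for every $\lambda$.

**Corollary 1.** *Let $1\le r<\rho$ and $\lambda'=\min\{\lambda,(r/\sum_{j>r}\sigma_j^4)^{1/2}\}$. Let $R$ be a JLT of order $2r$ with parameters $(\varepsilon,\delta)$, $\varepsilon\le c$, and of order one with parameters $(\varepsilon_1,\delta)$. If $z'$ is the column of $Z_{\lambda'}$ for $x$, then with probability at least $1-6\delta$,*

$$\|x-\hat g(x)\|_2\le\|x-Xz'\|_2+C\|z'\|_2\big(\varepsilon_1\|E_{\lambda'}\|_F+\varepsilon^2\|E_{\lambda'}\|_2\big).$$

This follows from Remark 1 and Theorem 1(b), because $k_{\lambda'}\le r+\lambda'^2\sum_{j>r}\sigma_j^4\le2r$.

To discuss optimality, fix $N$, $\lambda$ and the singular values. Let $n^*(\varepsilon)$ be the least $n\ge1$ for which some random $N\times n$ matrix $R$ achieves

$$\Pr\big\{\|g^*(X)-\hat g(X)\|_F\le\varepsilon\|X-g^*(X)\|_F\big\}\ge\tfrac12$$

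for every $X$ with $N$ columns and these singular values. The matrix $R$ need not be a JLT. Its law may depend on the spectrum, $\lambda$ and $\varepsilon$, but not on the singular vectors.

By Remark 1, such a sketch can lower the regularization parameter. The available slack is measured by

$$\lambda(\varepsilon)=\min\big\{\lambda'\in[0,\lambda]:\ \|E_{\lambda'}-E_\lambda\|_F\le\varepsilon\|E_\lambda\|_F\big\},$$

where $E_0=X$ and $k_0=0$.

**Theorem 2.** *For every spectrum, every $\lambda>0$, $N\ge C\rho$ and $\varepsilon\le c$, Sketch-LSR satisfies*

$$c\min\Big\{N,\frac{k_{\lambda(2\varepsilon)}-1}{\varepsilon^2}\Big\}\ \le\ n^*(\varepsilon)\ \le\ \min\Big\{N,\ C\,\frac{k_{\lambda(\varepsilon/2)}+1}{\varepsilon^2}\Big\}.$$

*If also $k_\lambda\ge8$ and $4\varepsilon\|E_\lambda\|_F\le\|E_\lambda Z_\lambda\|_F$, then $n^*(\varepsilon)=\Theta(\min\{N,k_\lambda/\varepsilon^2\})$.*

Thus a suitably scaled Rademacher matrix is optimal for each spectrum, up to the constants shown. The second-order term in (5) is also unavoidable for general JLTs. A related obstruction for coordinatewise regression guarantees appears in [20].

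**Proposition 1.** *Let $3\le\rho\le n/4$, $N>\rho$ and $\lambda=1$. There are a rank-$\rho$ matrix $X$ with $\rho/4\le k_\lambda\le\rho$ and $\|E_\lambda\|_F\le2\|E_\lambda\|_2$, and a random matrix $R$, with the following properties. The moment bound in (J2) holds with $\varepsilon=C\sqrt{p/n}$ for all $2\le p\le n$. One fixed datum always satisfies*

$$\|g^*(x)-\hat g(x)\|_2\ge\frac{\rho}{4n}\|z\|_2\|E_\lambda\|_2 .$$

For $\rho\gg\sqrt n$, this error is of larger order than the first term in (5).

The next theorem replaces Corollary 2 of [1].

**Theorem 3.** *Let $g^*$ and $\hat g$ refer to LRR and Sketch-LRR.*

*(a) Under the hypotheses of Theorem 1(a), the bound (4) holds with probability at least $1-4\delta$.*

*(b) For $1\le r\le\rho$, put $\mathcal E_r^2=\lambda^{-2}\sum_{j\le r}\sigma_j^{-2}+\sum_{j>r}\sigma_j^2$. If $R$ is a JLT of order $r$ with parameters $(\varepsilon,\delta)$, $\varepsilon\le c$, then with probability at least $1-2\delta$, simultaneously for all $\lambda$,*

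$$\|X-\hat g(X)\|_F^2\le(1+C\varepsilon)\,\mathcal E_r^2 .$$

*(c) If $R$ has i.i.d. $\mathcal N(0,1/n)$ entries and $n\ge r+2$, then*

$$\mathbb E\|X-\hat g(X)\|_F^2\le\frac n{n-r-1}\,\mathcal E_r^2 .$$

*For each $n$ and $r$ this factor is best possible, even when $r$ is the rank of the batch solution.*

When $r$ is that rank, (2) shows that $\mathcal E_r$ equals the batch error. A Gaussian sketch with $n\ge(r+1)(1+1/\varepsilon)$ therefore inflates the mean-square error by at most $1+\varepsilon$. Reproducing the batch reconstruction itself can require more columns.

**Corollary 2.** *If $\rho\ge18$, $N\ge C\rho$, $\varepsilon\le c$ and $\lambda\sigma_j^2=2$ for all $j$, then Sketch-LRR has $n^*(\varepsilon)=\Theta(\min\{N,k_\lambda/\varepsilon^2\})$.*

## V. Analytical Examples

### A. Subspaces in diffuse noise

Let $r\ge8$ singular values equal $\sigma$, with $\lambda\sigma^2\ge3$. Let another $rT^2$ singular values satisfy $\lambda\sigma_j^2=1/T$, for an integer $T\ge1$. Then $k_\lambda\le2r$, while $d_\lambda\ge rT/2$. Theorem 1 needs $O(r/\varepsilon^2)$ columns for every $T$. Obtaining the same guarantee from (3) takes at least order $rT/\varepsilon^2$.

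Suppose the signal is not negligible, in the sense that $\sqrt r\,\sigma>8\varepsilon\|E_\lambda\|_F$. Lowering $\lambda$ to $\sigma^{-2}$ changes the residual by at least $\sqrt r\,\sigma/4$, so $\lambda(2\varepsilon)\ge\sigma^{-2}$ and $k_{\lambda(2\varepsilon)}\ge r/4$. By Theorem 2, order $r/\varepsilon^2$ is optimal for large $N$.

### B. Sketch-SSC

The guarantee (4) does not extend to $h=\|\cdot\|_1$. Let all columns of $X$ equal a unit vector $x$, and let $\lambda>1$. Each batch residual is $x/\lambda$, with or without a zero-diagonal constraint. Each sketched residual has norm at most $1/(\lambda\|R^\top\mathbf 1\|_\infty)$. If $\|R^\top\mathbf 1\|_2^2\ge N/2$ and $n\le N/8$, this is at most $1/(2\lambda)$. The relative discrepancy is then at least $1/2$, although $\rho=1$.

## VI. Conclusions and Future Work

Sketch-LSR and Sketch-LRR reproduce their batch reconstructions to relative accuracy with a sketch size governed by $\|Z_\lambda\|_F^2$. For Sketch-LSR, this size is optimal for each spectrum once rescaling of the sketch is taken into account. The results concern representation error and do not by themselves guarantee correct cluster labels. Open directions include a spectrum-by-spectrum lower bound for Sketch-LRR and an extension to the $\ell_{2,1}$ loss.

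## Appendix: Technical Proofs

Throughout, $\mu=1/\lambda$, $B=XR$, $\Delta=RR^\top-I$ and $\hat E=X-B\hat A$.

### A. Supporting lemmata

Write $\|P\|_{(m)}^2=\|P\|_2^2+\|P\|_F^2/m$. The first lemma follows the block argument of Cohen, Nelson and Woodruff [9].

**Lemma 1.** *Let $R$ be a JLT of order $m$ with parameters $(\varepsilon,\delta)$, and let $P,Q$ be fixed matrices. Each of the following holds with probability at least $1-\delta$:*

$$\|P\Delta Q\|_2\le C\varepsilon\|P\|_{(m)}\|Q\|_{(m)},\qquad \|P\Delta Q\|_F\le C\varepsilon\|P\|_F\|Q\|_{(m)} .$$

*Proof.* Split the right singular vectors of $P$ into consecutive blocks $P_a$ of size $m$, the last possibly smaller. Let $p_a$ be the largest singular value in block $a$. Since $p_{a+1}^2$ is at most the mean squared singular value in block $a$, we have $\sum_ap_a^2\le\|P\|_{(m)}^2$. Define $Q_b$ and $q_b$ in the same way from the left singular vectors of $Q$. With $\eta_{ab}=\|P_a^\top\Delta Q_b\|_2$,

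$$\|P\Delta Q\|_2^2\le\sum_{a,b}p_a^2q_b^2\eta_{ab}^2 .$$

If the blocks of $P$ have size one instead, the same sum bounds $\|P\Delta Q\|_F^2$, and $\sum_ap_a^2=\|P\|_F^2$.

The unit sphere of the span of $P_a$ and $Q_b$ has a $1/4$-net with at most $81^m$ points, and $\eta_{ab}\le2\max|u^\top\Delta u|$ over this net [21, Lemmas 5.2 and 5.4]. Under (J1), all $\eta_{ab}\le2\varepsilon$ with probability at least $1-\delta$. Under (J2), $\|\eta_{ab}\|_{L_p}\le2\cdot81^{m/p}\varepsilon\le162\varepsilon$. Minkowski's inequality in $L_{p/2}$ and Markov's inequality then give the claim, with failure probability $e^{-p}\le\delta$. ∎

The next lemma is a standard consequence of monotonicity.

**Lemma 2.** *Let $h$ be convex. Suppose $B^\top F_0\in\mu\,\partial h(A_0)$, and put $F_1=X-BA_0$. Then, for every matrix $E$,*

$$\|\hat E-E\|_F\le\|F_0-E\|_F+\|F_1-E\|_F .$$

*For LSR, the same inequality holds column by column.*

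*Proof.* Optimality gives $B^\top\hat E\in\mu\,\partial h(\hat A)$. Hence

$$0\le\langle\hat E-F_0,B(\hat A-A_0)\rangle=\langle\hat E-F_0,F_1-\hat E\rangle .$$

Equivalently, $\|\hat E-\frac12(F_0+F_1)\|_F\le\frac12\|F_0-F_1\|_F$. The triangle inequality gives the claim. For LSR the problem separates over columns. ∎

For the lower bound, let $V=[v_1,\dots,v_\rho]$ be uniformly distributed among $N\times\rho$ matrices with orthonormal columns. Let $V_{-i}$ omit column $i$.

**Lemma 3.** *There are absolute constants $C_0,\Gamma\ge2$ with the following property. Let $N\ge C_0(n+\rho)$, and let $\Pi$ be a fixed orthogonal projector of rank at most $n$. The event $\mathcal O=\{\|\Pi V\|_2^2\le1/2\}$ has probability at least $0.99$. If $Q=\Pi Q\Pi\succeq0$ is a function of $V_{-i}$, call $(i,Q)$* typical *when*

$$\frac{\operatorname{tr}Q}{\Gamma N}\le v_i^\top Qv_i\le\frac{\Gamma\operatorname{tr}Q}N .$$

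*The probability that $\mathcal O$ holds and $(i,Q)$ is not typical is at most $0.01$.*

*Proof.* Write $V=\Xi(\Xi^\top\Xi)^{-1/2}$ with $\Xi$ standard Gaussian. The Gaussian singular value bounds [21, Corollary 5.35] give

$$\|\Pi V\|_2\le\frac{\sqrt n+\sqrt\rho+4}{\sqrt N-\sqrt\rho-4}$$

with probability at least $1-2e^{-8}$. This proves the first claim for large $C_0$.

Condition on $V_{-i}$ with $\|\Pi V_{-i}\|_2^2\le1/2$, and assume $Q\ne0$. Put $P=I-V_{-i}V_{-i}^\top$ and $Q'=PQP$. Then $\frac12\operatorname{tr}Q\le\operatorname{tr}Q'\le\operatorname{tr}Q$, and $v_i$ has the law of $P\xi/\|P\xi\|_2$ for a standard Gaussian vector $\xi$. The conditional mean of $v_i^\top Qv_i$ is at most $2\operatorname{tr}Q/N$, so Markov's inequality handles the upper bound.

For $u>0$,

$$\Pr\{\xi^\top Q'\xi\le u\operatorname{tr}Q'\}\le e\,\mathbb E\exp\Big(-\frac{\xi^\top Q'\xi}{u\operatorname{tr}Q'}\Big)\le e(1+2/u)^{-1/2},$$

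and $\Pr\{\|P\xi\|_2^2>N/u\}\le u$. Outside these two events, $v_i^\top Qv_i\ge u^2\operatorname{tr}Q/(2N)$. Take $u$ small and then $\Gamma$ large. ∎

### B. Main proofs

In the proofs of Theorems 1 and 3(a), set

$$r=\#\{j:\sigma_j^2>\mu\},\qquad \bar X=\bar X_r,\qquad G=V_r^\top RR^\top V_r,\qquad J=\lambda\bar X^\top\bar X .$$

If $r=0$, terms involving $V_r$ are absent. Since $t_j\ge\frac12\min\{1,\lambda\sigma_j^2\}$, we have $r+\|J\|_F^2\le4k_\lambda\le4m$. Hence $\|V_r\|_{(m)}$, $\|J\|_{(m)}$ and $\|Z_\lambda\|_{(m)}$ are at most $\sqrt5$. By Lemma 1, with probability at least $1-\delta$,

$$\|G-I\|_2\le C\varepsilon\le\tfrac12 . \tag{6}$$

**Proof of Theorem 1.** Write $Z=Z_\lambda$ and $E=E_\lambda$, so that $X^\top E=\mu Z$. Since $\phi_j\ge\frac12\min\{\sigma_j,\mu/\sigma_j\}$,

$$\mu\|\Sigma_r^{-1}\|\le2\|E\|,\qquad \|\bar X\|\le2\|E\| \tag{7}$$

in both the spectral and Frobenius norms.

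The natural candidate $R^\top Z$ has reconstruction error $X\Delta Z$, which involves the large singular values. We correct it so that this error vanishes exactly on the leading $r$ directions. Define

$$Y=-G^{-1}V_r^\top\Delta Z,\qquad A_0=R^\top(Z+V_rY),\qquad F_0=E+\mu U_r\Sigma_r^{-1}Y .$$

Then $X^\top F_0=\mu(Z+V_rY)$, so $B^\top F_0=\mu A_0$, as Lemma 2 requires. The matrix $RA_0-Z=\Delta Z+RR^\top V_rY$ is annihilated by $V_r^\top$. Using $\bar XV_r=0$, we obtain

$$F_0-E=\mu U_r\Sigma_r^{-1}Y,\qquad F_1-E=-\bar X\Delta Z-\bar X\Delta V_rY . \tag{8}$$

(a) Three further applications of Lemma 1 give

$$\|V_r^\top\Delta Z\|_2\le C\varepsilon,\qquad \|\bar X\Delta Z\|_F\le C\varepsilon\|\bar X\|_F,\qquad \|\bar X\Delta V_r\|_F\le C\varepsilon\|\bar X\|_F .$$

With (6), $\|Y\|_2\le C\varepsilon$. By (7), both matrices in (8) have Frobenius norm at most $C\varepsilon\|E\|_F$. Lemma 2 gives (4), because $\hat E-E=g^*(X)-\hat g(X)$.

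(b) Let $y=-G^{-1}V_r^\top\Delta z$. Lemma 2 and (8) bound the error by

$$\mu\|\Sigma_r^{-1}y\|_2+\|\bar X\Delta z\|_2+\|\bar X\Delta V_r\|_2\|y\|_2 . \tag{9}$$

Lemma 1 at order one gives $\|P\Delta z\|_2\le C\varepsilon_1\|P\|_F\|z\|_2$ for the three choices $P=V_r^\top$, $\Sigma_r^{-1}V_r^\top$ and $\bar X$. At order $m$ it gives

$$\|V_r^\top\Delta z\|_2\le C\varepsilon\|z\|_2,\qquad \|\bar X\Delta V_r\|_2\le C\varepsilon\big(\|\bar X\|_2+\|\bar X\|_F/\sqrt m\big).$$

Together with (6), these are six events. On their intersection, $\|y\|_2\le C\min\{\varepsilon,\varepsilon_1\sqrt m\}\|z\|_2$. Splitting $G^{-1}=I+(G^{-1}-I)$ also gives

$$\|\Sigma_r^{-1}y\|_2\le C\big(\varepsilon_1\|\Sigma_r^{-1}\|_F+\varepsilon^2\|\Sigma_r^{-1}\|_2\big)\|z\|_2 .$$

The last two terms of (9) total at most $C(\varepsilon_1\|\bar X\|_F+\varepsilon^2\|\bar X\|_2)\|z\|_2$. Now (7) gives (5). ∎

**Proof of Theorem 2.** *Upper bound.* The choice $R=I$ shows $n^*\le N$. Let $\lambda'=\lambda(\varepsilon/2)$. If $\lambda'=0$, take $R=0$. Otherwise take a normalized Rademacher matrix with $O((k_{\lambda'}+1)/\varepsilon^2)$ columns, multiplied by $\sqrt{\lambda'/\lambda}$. By Remark 1 and Theorem 1, with probability at least $1/2$,

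$$\|\hat E-E_{\lambda'}\|_F\le\tfrac\varepsilon4\|E_{\lambda'}\|_F\le\tfrac\varepsilon2\|E_\lambda\|_F .$$

The triangle inequality completes this part.

*Lower bound.* Let now $\lambda'=\lambda(2\varepsilon)$ and $n=n^*(\varepsilon)$. We may assume $k_{\lambda'}>1$. Then $\lambda'>0$, and continuity gives

$$\|E_{\lambda'}-E_\lambda\|_F=2\varepsilon\|E_\lambda\|_F . \tag{10}$$

We may also assume $N\ge C_0(n+\rho)$, since otherwise $n\ge cN$. As in lower bounds for subspace embeddings [19], take $X=\Sigma V^\top$ with $V$ uniformly distributed. By averaging, some fixed $R$ succeeds with probability at least $1/2$ over $V$. Let $\Pi$ project onto its range.

*Step 1: the rows of the residual.* For $S\subseteq\{1,\dots,\rho\}$, define

$$W_S=R\Big(\mu I+\sum_{i\notin S}\sigma_i^2R^\top v_iv_i^\top R\Big)^{-1}R^\top,\qquad \tau_S=\frac{\operatorname{tr}W_S}N .$$

These matrices are positive semidefinite, have rank at most $n$, and increase with $S$. Braces in subscripts are omitted below. For $i\notin S$, put $W'=W_{S\cup\{i\}}$ and $q=v_i^\top W'v_i$. The Sherman-Morrison formula gives

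$$W_S=W'-\frac{\sigma_i^2W'v_iv_i^\top W'}{1+\sigma_i^2q}\succeq\frac{W'}{1+\sigma_i^2q},\qquad W_Sv_i=\frac{W'v_i}{1+\sigma_i^2q}. \tag{11}$$

Let $q_j=v_j^\top W_jv_j$, and let $b_j$ be the standard basis vectors. Since $R\hat A=W_\emptyset X^\top X$, (11) shows that row $j$ of $\hat EV$ is

$$\phi_j(q_j)\Big(b_j-\sum_{i\ne j}\sigma_i^2(v_j^\top W_jv_i)\,b_i\Big)^{\!\top}.$$

The sum has squared norm $\zeta_j=v_j^\top Q_jv_j$, where

$$Q_j=\sum_{i\ne j}\sigma_i^4W_jv_iv_i^\top W_j$$

is a function of $V_{-j}$. Row $j$ of $E_\lambda V$ is $\phi_j(\lambda)b_j^\top$. The squared distance $D_j$ between the two rows therefore satisfies

$$D_j\ge\phi_j(\lambda)^2\frac{\zeta_j}{1+\zeta_j},\qquad D_j\ge\big(\phi_j(\lambda')-\phi_j(\lambda)\big)^2\,\mathbf 1\{q_j<\lambda'\}. \tag{12}$$

The first bound is the squared distance to the line spanned by the sketched row. The second uses only the diagonal entry.

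*Step 2: selecting two rows.* Independently of $V$, draw $j$ with probability proportional to $\phi_j(\lambda)^2$, and $l$ with probability proportional to $(\phi_l(\lambda')-\phi_l(\lambda))^2$. For a successful $V$ we have $\sum_iD_i\le\varepsilon^2\|E_\lambda\|_F^2$. By (10) and (12), each of the events $\zeta_j/(1+\zeta_j)>4\varepsilon^2$ and $q_l<\lambda'$ then has conditional probability at most $1/4$. Hence, with overall probability at least $1/4$,

$$\zeta_j\le8\varepsilon^2,\qquad q_l\ge\lambda' . \tag{13}$$

Let $\mathcal T$ be the set of $i\ne j$ for which both $(i,W_{i,j})$ and $(i,W_{i,j}^2)$ are typical. By Lemma 3 and Markov's inequality, the following all hold outside an event of probability at most $0.01+0.03+0.04$:

- the event $\mathcal O$;
- typicality of $(j,Q_j)$, $(l,W_l)$ and $(l,W_{j,l})$;
- $\sum_{i\in\mathcal T}t_i(\lambda')^2\ge\frac12\sum_{i\ne j}t_i(\lambda')^2\ge\frac12(k_{\lambda'}-1)$.

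Fix an outcome where these and (13) hold. Then

$$\beta:=\operatorname{tr}Q_j/N\le8\Gamma\varepsilon^2,\qquad \tau_l\ge\lambda'/\Gamma .$$

*Step 3: showing $\tau_j\ge\lambda'/(2\Gamma)$.* This is immediate if $j=l$. Otherwise put $q=v_l^\top W_{j,l}v_l\le\Gamma\tau_{j,l}$. If $\sigma_l^2q\le1$, then (11) gives $\tau_j\ge\tau_{j,l}/2$. If $\sigma_l^2q>1$, then (11) gives

$$\tau_{j,l}-\tau_j=\frac{\sigma_l^2(1+\sigma_l^2q)\|W_jv_l\|_2^2}N\le2q\beta\le16\Gamma^2\varepsilon^2\tau_{j,l}\le\frac{\tau_{j,l}}2$$

for $\varepsilon\le c$. In both cases $\tau_j\ge\tau_{j,l}/2\ge\tau_l/2$.

*Step 4: using the rank.* For $i\in\mathcal T$, let $W'=W_{i,j}$ and $\tau'=\tau_{i,j}\ge\lambda'/(2\Gamma)$. Since $W'$ has rank at most $n$, $\operatorname{tr}(W'^2)\ge N^2\tau'^2/n$. By (11) and typicality,

$$\frac{\sigma_i^4\|W_jv_i\|_2^2}N=\frac{\sigma_i^4\,v_i^\top W'^2v_i}{N(1+\sigma_i^2v_i^\top W'v_i)^2}\ge\frac{t_i(\Gamma\tau')^2}{\Gamma^3n}\ge\frac{t_i(\lambda')^2}{4\Gamma^3n}.$$

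Summing over $\mathcal T$ gives $8\Gamma\varepsilon^2\ge\beta\ge(k_{\lambda'}-1)/(8\Gamma^3n)$. This is the lower bound.

*The last assertion.* We have $\phi_j(\lambda/2)-\phi_j(\lambda)\ge\frac12\phi_j(\lambda)t_j(\lambda)$. Under the additional hypothesis, $\|E_{\lambda/2}-E_\lambda\|_F\ge2\varepsilon\|E_\lambda\|_F$. Each $\phi_j$ is strictly decreasing, so $\lambda(2\varepsilon)\ge\lambda/2$. Hence $k_{\lambda(2\varepsilon)}-1\ge k_\lambda/4-1\ge k_\lambda/8$, while $k_{\lambda(\varepsilon/2)}\le k_\lambda$. ∎

**Proof of Proposition 1.** Take $X=[\operatorname{diag}(1,\sqrt{2\rho},\dots,\sqrt{2\rho}),\ 0]$. The nonzero block of $Z=Z_1$ is $\operatorname{diag}(\frac12,t,\dots,t)$ with $t=2\rho/(2\rho+1)$. The residual $E=E_1$ has $[E]_{11}=\|E\|_2=\frac12$ and $\|E\|_F^2\le\frac34$.

Let $\eta=\sqrt{\rho/n}\le\frac12$, and let $u$ be uniform on the unit sphere of $\operatorname{span}(b_3,\dots,b_\rho)$. Define

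$$\Delta_0=\eta\big((b_1+b_2)u^\top+u(b_1+b_2)^\top\big),\qquad R=\operatorname{diag}\big((I_\rho+\Delta_0)^{1/2},R'\big),$$

where $R'$ is a normalized $(N-\rho)\times(n-\rho)$ Gaussian matrix. The square root exists because $\|\Delta_0\|_2=\sqrt2\eta<1$. For $\|w\|_2\le1$ we have $|w^\top\Delta_0w|\le2\sqrt2\,\eta|u^\top w|$, whose $L_p$ norm is at most $C\sqrt{p/n}$. The Gaussian block obeys the same moment bound for $p\le n$. Hence so does $R$.

Since $I+RR^\top X^\top X=(I+\Delta Z)(I+X^\top X)$, we have $\hat E=E(I+\Delta Z)^{-1}$. The span of $b_1,b_2,u$ is invariant under $I+\Delta Z$, which acts on it as

$$\begin{pmatrix}1&0&\eta t\\0&1&\eta t\\ \eta/2&\eta t&1\end{pmatrix}.$$

The $(1,2)$ entry of the inverse is $\eta^2t^2/(1-\eta^2t/2-\eta^2t^2)\ge\eta^2/4$. Thus $[\hat E-E]_{12}\ge\frac\rho{4n}\|E\|_2$. The second datum has $\|z\|_2\le1$, which proves the claim. ∎

**Proof of Theorem 3.** Recall that $\Omega\in\partial\|A\|_*$ exactly when $\|\Omega\|_2\le1$ and $\langle\Omega,A\rangle=\|A\|_*$.

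(a) Let $E$ be the residual in (2). With probability at least $1-4\delta$, Lemma 1 gives (6) and

$$\|J\Delta J\|_2\le C\varepsilon,\qquad \|V_r^\top\Delta J\|_2\le C\varepsilon,\qquad \|\bar X\Delta V_r\|_F\le C\varepsilon\|\bar X\|_F .$$

Since $\|J\|_2\le1$, we have $\|R^\top J\|_2^2\le1+C\varepsilon$. We can therefore choose $\theta=1-C\varepsilon\in[\frac12,1]$ with $G^{1/2}\succeq\theta I$ and $\theta\|R^\top J\|_2\le1$. Define

$$O=R^\top V_rG^{-1/2},\qquad H=G^{-1/2}\big(G^{1/2}-\theta\mu\Sigma_r^{-2}\big)G^{-1/2},\qquad A_0=OHV_r^\top,$$

$$F_0=\mu U_r\Sigma_r^{-1}\big(G^{-1/2}V_r^\top-\theta G^{-1}V_r^\top\Delta J\big)+\theta\bar X .$$

Here $O^\top O=I$. Also $0\preceq H\preceq G^{-1/2}$, because $\mu\Sigma_r^{-2}\preceq I$. Using $V_r^\top J=0$,

$$\lambda B^\top F_0=OV_r^\top+\theta(I-OO^\top)R^\top J .$$

The two summands have orthogonal column spaces and orthogonal row spaces, and each has spectral norm at most one. The inner product of their sum with $A_0$ is $\operatorname{tr}H=\|A_0\|_*$. Hence $B^\top F_0\in\mu\,\partial\|A_0\|_*$.

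From $G^{1/2}H=I-\theta\mu\Sigma_r^{-2}G^{-1/2}$ we compute

$$F_0-E=\mu U_r\Sigma_r^{-1}\big((G^{-1/2}-I)V_r^\top-\theta G^{-1}V_r^\top\Delta J\big)-(1-\theta)\bar X,$$

$$F_1-E=\mu U_r\Sigma_r^{-1}(\theta G^{-1/2}-I)V_r^\top-\bar X\Delta V_rG^{-1/2}HV_r^\top .$$

Both have Frobenius norm at most $C\varepsilon(\mu\|\Sigma_r^{-1}\|_F+\|\bar X\|_F)\le C\varepsilon\|E\|_F$. Lemma 2 gives (4).

(b) Now let $r$ be arbitrary, define $\bar X$ and $G$ accordingly, and suppose $G$ is invertible. Put $M=R^\top V_rG^{-1}$. We first prove the deterministic inequality

$$\|\hat E\|_F^2\le\|\bar X\|_F^2+\|\bar XRM\|_F^2+\mu^2\operatorname{tr}(\Sigma_r^{-2}G^{-1}). \tag{14}$$

Its limit as $\mu\to0$ is the structural bound of [7, Theorem 9.1].

Write $B^\top\hat E=\mu\Omega$ with $\Omega\in\partial\|\hat A\|_*$. The matrix $P=MV_r^\top R$ is an orthogonal projector, so

$$\langle\Omega,(I-P)\hat A\rangle\ge\|\hat A\|_*-\|P\hat A\|_*\ge0 .$$

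It follows that $\|\hat E\|_F^2\le\langle\hat E,X-BP\hat A\rangle$. The identity $U_r^\top\hat E=\Sigma_r(V_r^\top-V_r^\top R\hat A)$ gives $P\hat A=MV_r^\top-M\Sigma_r^{-1}U_r^\top\hat E$. Substituting,

$$\|\hat E\|_F^2\le\big\langle\hat E,\ \bar X-\bar XRMV_r^\top+\mu U_r\Sigma_r^{-1}M^\top\Omega\big\rangle .$$

The three matrices on the right are mutually orthogonal. The Cauchy-Schwarz inequality, $\|\Omega\|_2\le1$ and $M^\top M=G^{-1}$ yield (14).

With probability at least $1-2\delta$, Lemma 1 gives $\|G-I\|_2\le C\varepsilon$ and $\|\bar XRM\|_F=\|\bar X\Delta V_rG^{-1}\|_F\le C\varepsilon\|\bar X\|_F$. These events do not involve $\lambda$, so (b) follows.

(c) For Gaussian $R$, the matrices $\bar XR$ and $V_r^\top R$ are independent. The inverse Wishart mean is $\mathbb EG^{-1}=\frac n{n-r-1}I$. Hence $\mathbb E\|\bar XRM\|_F^2=\frac r{n-r-1}\|\bar X\|_F^2$, and taking expectations in (14) proves the bound.

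For sharpness, let $X$ have rank $r$ with all singular values equal to $\sigma$. Let $s_1^2,\dots,s_r^2$ be the eigenvalues of $G$. In singular vector coordinates of $V_r^\top R$, coordinatewise soft thresholding satisfies the optimality condition of (1). The residual is therefore diagonal, with entries

$$\min\{\sigma,\ \mu/(\sigma s_j)\}. \tag{15}$$

For $\mu<\sigma^2$, the batch solution has rank $r$ and $\mathcal E_r^2=r\mu^2/\sigma^2$. As $\mu\downarrow0$, the ratio $\|\hat E\|_F^2/\mathcal E_r^2$ increases to $\operatorname{tr}(G^{-1})/r$. By monotone convergence, its mean tends to $n/(n-r-1)$. ∎

**Proof of Corollary 2.** The upper bound follows from Theorem 3(a) and the choice $R=I$.

For the lower bound, take $r=\rho$ in (15), which holds for any $R$ with $1/0=\infty$. In those coordinates, the relative discrepancies of LRR and LSR in direction $j$ are, respectively,

$$\big|\min\{2,1/s_j\}-1\big|\qquad\text{and}\qquad\frac{2|1-s_j^2|}{1+2s_j^2}.$$

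The second is at most twice the first. This is immediate for $s_j\le\frac12$, and otherwise follows from $s_j(1+s_j)\le1+2s_j^2$. A sketch that achieves accuracy $\varepsilon$ for LRR thus achieves $2\varepsilon$ for LSR. Here $k_\lambda=4\rho/9\ge8$ and $\|E_\lambda Z_\lambda\|_F=\frac23\|E_\lambda\|_F$, so Theorem 2 applies. ∎
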